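\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Rates for Compositional Entropic Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compositional entropic risk minimization is the problem of minimizing an average of $n$ Log-Expectation-Exponential functions. For convex scores with range $\Delta$, the SCENT algorithm of Wei et al.\ (2026) converges at the rate $O(1/\sqrt T)$, with a worst-case leading constant that contains the factors $\sqrt n$ and $e^{\Delta}$. We remove both. Our algorithm, {\bf PACE}, combines an implicit update of the sample weight with a control variate for the dual variable. After $T$ samples its error is $O(\sigma D/\sqrt T+nM\Delta^2/T)$, where $\sigma^2$ bounds the second moment of the stochastic gradient under exact normalization, $D$ is the diameter of the domain, and $M\le e^\Delta$ bounds the normalized weights. In any fixed dimension $d$ the exponent also improves: a second method has error $O((n+d)M\Delta\log T/T)$, without strong convexity or smoothness. Finally, we prove lower bounds for all algorithms. For $2\le n\le d$ they determine the sample complexity jointly in all parameters, up to a factor $\Delta^2$ and one logarithm.
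\end{abstract}

\section{Introduction}
We study compositional entropic risk minimization (CERM),
\begin{equation}\label{eq:cerm}
\min_{w\in\W}F(w):=\frac1n\sum_{i=1}^n\mu_i(w),\qquad \mu_i(w):=\log\E_{\zeta\sim P_i}e^{s_i(w;\zeta)} .
\end{equation}
Here $\W\subset\R^d$ is convex, each index $i$ is called an anchor, the scores $s_i(\cdot;\zeta)$ are convex, and the distributions $P_i$ are accessed by sampling. In extreme classification, $i$ is a training example and $\zeta$ is a class. In partial AUC maximization, $i$ is a positive example and $\zeta$ is a negative one.

If the normalizers $\mu_i(w)$ were known, we could form the weights
\[
\rho_i(w;\zeta):=e^{s_i(w;\zeta)-\mu_i(w)}
\]
and run SGD with the unbiased gradient $\rho_i\nabla s_i$. When $\E\|\rho_i\nabla s_i\|^2\le\sigma^2$ and $\W$ has diameter $D$, the error after $T$ samples would be at most $\sigma D/\sqrt T$. The question is how much more one has to pay because the $n$ normalizers are unknown and move with $w$.

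\citet{wei} learn the normalizers through the min--min formulation \citep{bental}
\begin{equation}\label{eq:minmin}
F(w)=\min_{\nu\in\R^n}\frac1n\sum_{i=1}^n\E_{\zeta\sim P_i}\big[e^{s_i(w;\zeta)-\nu_i}+\nu_i-1\big].
\end{equation}
Their main result, Theorem~3.6, is an $O(1/\sqrt T)$ rate for the algorithm SCENT when the scores lie in an interval of length $\Delta$. It leaves three questions. (i) The resulting sample complexity is $O(n/\epsilon^2)$. Must $n$ multiply $1/\epsilon^2$? (ii) The variance terms in the bound depend on the trajectory, and their worst-case estimates carry a factor $e^{2\Delta}$. Is this factor needed? (iii) Is $1/\sqrt T$ the right rate?

Write $A=\sigma D$, and let $\kappa$ and $M$ be bounds on $\E\rho_i^2$ and on $\rho_i$. We obtain the following answers.
\begin{itemize}
\item We give an algorithm with error $O(A/\sqrt T+nM\Delta^2/T)$ (Theorem~\ref{thm:main}). The leading term is that of SGD with known normalizers, and involves none of $n,\kappa,M,\Delta$. An iteration uses one sample, one projection and the solution of one scalar equation.
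\item We show that the error $O((n+d)M\Delta\log T/T)$ is attainable with the same oracle as SCENT (Theorem~\ref{thm:fast}). Thus $1/\sqrt T$ is suboptimal in every fixed dimension.
\item We prove a lower bound (Theorem~\ref{thm:lower}). For $2\le n\le d$, the minimax sample complexity is
\begin{equation}\label{eq:Gamma}
\Gamma:=\min\Big\{\frac{A^2}{\epsilon^2},\,d\,m_\epsilon\Big\}+\min\Big\{\frac{\kappa A^2}{\epsilon^2},\,n\,m_\epsilon\Big\},
\qquad m_\epsilon:=\min\Big\{\frac{\kappa}{\epsilon^2},\frac M\epsilon\Big\},
\end{equation}
up to a factor $O(\Delta^2\log(\Delta\Gamma))$ (Corollary~\ref{cor:minimax}). In the class of \citet{wei} one has $M=e^\Delta$, so $\Delta^2=\log^2M$.
\end{itemize}

\section{Related Works}

\begin{table}[t]
\centering
\caption{Samples needed for expected error $\epsilon\le\min\{1,A\}$ in convex CERM, with $A=\sigma D$. The first three rows suppress problem-dependent constants. The other rows suppress only absolute constants. The SCENT row simplifies the explicit form given by \citet[Table~35]{tyurin}.}
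\label{tab:compare}
\smallskip
\begin{tabular}{ll}
\toprule
Method & Sample complexity\\
\midrule
Biased SGD \citep{hu20} & $O(\epsilon^{-3})$\\
MSVR, smooth scores \citep{jiang} & $O(n\epsilon^{-2})$\\
Multilevel Monte Carlo \citep{hu21,sinkhorn} & $\widetilde O(\epsilon^{-2})$\\
SCENT \citep{wei} & $e^{2\Delta}(A^2+n\Delta)/\epsilon^2$\\
\midrule
Implicit update (Corollary~\ref{cor:single}) & $(A^2+n\kappa\Delta^2)/\epsilon^2$\\
{\bf PACE} (Theorem~\ref{thm:main}) & $A^2/\epsilon^2+nM\Delta^2/\epsilon$\\
Exponential weights (Theorem~\ref{thm:fast}) & $(n+d)M\Delta/\epsilon$, times a logarithm\\
Debiased SGD (Proposition~\ref{prop:nfree}) & $\kappa\Delta A^2/\epsilon^2$\\
\midrule
Lower bound for $2\le n\le d$ (Theorem~\ref{thm:lower}) & $\Gamma$ in \eqref{eq:Gamma}\\
\bottomrule
\end{tabular}
\end{table}

{\bf Methods for the min--min formulation.} The closest work is SCENT, which updates $\nu$ by proximal mirror descent and $w$ by SGD. \citet{wei} also single out the parameters $\sigma$ and $\kappa$, and prove an $\Omega(\kappa/T)$ lower bound for learning one normalizer with $w$ fixed. \citet[Table~35]{tyurin} work under the same moment conditions, make the SCENT bound explicit, and report a machine-checked, method-specific improvement of it. We do not compare with that improvement term by term. By Corollary~\ref{cor:minimax}, in its range no guarantee in terms of our parameters can beat ours by more than the factor stated there. \citet{gladin} replace the exponential by a softplus. For that method and smooth scores, \citet{cox} prove an $O(1/\sqrt T)$ rate whose constant grows with $n$, and an $O(\log T/T)$ rate under strong convexity.

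{\bf Compositional optimization and debiasing.} Mini-batch approximation gives biased gradients \citep{hu20}. Tracking the inner expectations controls the bias but puts a factor $n$ in the leading term \citep{sox,jiang}. Multilevel Monte Carlo gives $\widetilde O(\epsilon^{-2})$ bounds that do not involve $n$ \citep{hu21,sinkhorn}. Our lower bound shows that any bound free of $n$ and $d$ is at least of order $\kappa A^2/\epsilon^2$, which is $\kappa$ times the leading term of PACE. Table~\ref{tab:compare} summarizes these rates.

{\bf Techniques we build on.} \citet{fagan} proposed a joint implicit step in $(w,\nu)$ for linear softmax models. Our step is a linearized version, in the spirit of model-based methods \citep{asi}. Analyzing implicit steps through the Fenchel--Young inequality is known from online learning \citep{chen}. Control variates at a reference point, with growing reference batches, come from SVRG and its streaming version \citep{svrg,frostig}. Section~\ref{sec:fast} adapts the exponential weights method of \citet{hazan}; fast rates for an exp-concave loss plus a convex regularizer appear in \citet{yang}. Section~\ref{sec:nfree} uses a randomized geometric series for a reciprocal mean, as in \citet{moka}. The lower bound uses Assouad's method \citep{tsybakov}. The main new ingredients are Lemmas~\ref{lem:curv}(c) and~\ref{lem:reweight} and the hard instances.

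\section{A Variance-Reduced Implicit Algorithm and its Convergence Analysis}\label{sec:alg}

Stochastic gradient methods for \eqref{eq:minmin} lose in two places. First, the weight $e^{s_i-\nu_i}$ differs from $\rho_i$ by the factor $e^{\mu_i(w)-\nu_i}$, which is large when $\nu_i$ is out of date. Second, the stochastic derivative $1-e^{s_i-\nu_i}$ in $\nu_i$ can have variance $\kappa-1$ even at the solution, and there are $n$ such coordinates.

For the second problem, we replace the term $\nu_i$ in \eqref{eq:minmin} by $y_i(\zeta)\nu_i$, where $y_i$ approximates the optimal weight function. For the first, we take an implicit step. Given a sample $(i,\zeta)$, let $s=s_i(w_t;\zeta)$, $g=\nabla s_i(w_t;\zeta)$ and $y=y_i(\zeta)$, and minimize
\[
e^{s+\ip{g}{w-w_t}-\nu}+y\nu+\frac{\|w-w_t\|^2}{2\eta}+\frac{(\nu-\nu_{i,t})^2}{2\alpha}
\]
over $(w,\nu)\in\R^d\times\R$. The minimizer is $(w_t-\eta qg,\ \nu_{i,t}+\alpha(q-y))$, where $q>0$ is the unique solution of
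\begin{equation}\label{eq:q}
\log q+(\eta\|g\|^2+\alpha)\,q=s-\nu_{i,t}+\alpha y .
\end{equation}
Solving \eqref{eq:q} takes one evaluation of the Lambert function. Algorithm~\ref{alg:inner} follows this step with a projection onto $\W$. Algorithm~\ref{alg:pace}, which we call PACE ({\bf P}roximal {\bf A}lgorithm with {\bf C}ontrol variates for {\bf E}ntropic risk), runs it in stages of doubling length and builds $y_i$ from the output of the previous stage.

\begin{algorithm}[t]
\caption{$\textsc{Implicit}(w_1,\nu_1,(y_i)_{i\le n},\eta,\alpha,T)$}\label{alg:inner}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Draw $i$ uniformly from $\{1,\dots,n\}$ and a fresh $\zeta\sim P_i$
\STATE Set $s=s_i(w_t;\zeta)$, $g=\nabla s_i(w_t;\zeta)$, $y=y_i(\zeta)$, and solve \eqref{eq:q} for $q$
\STATE Set $w_{t+1}=\Pi_\W[w_t-\eta qg]$ and $\nu_{i,t+1}=\nu_{i,t}+\alpha(q-y)$; keep the other coordinates of $\nu_t$
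\ENDFOR
\STATE {\bf return} $\bar w_T=\frac1T\sum_{t=1}^Tw_t$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{PACE with a budget of $T$ samples}\label{alg:pace}
\begin{algorithmic}[1]
\STATE Choose $\tilde w_0\in\W$ and let $N_k=2^k\lceil32\kappa\Delta\rceil$
\STATE Let $S$ be the largest $k\ge0$ with $4nN_k\le T$, or $S=0$ if there is none
\FOR{$k=1,\dots,S$}
\STATE For each $i$, draw fresh $\zeta_{i1},\dots,\zeta_{iN_k}\sim P_i$ and set $\tilde\nu_i=\log\big(\frac1{N_k}\sum_je^{s_i(\tilde w_{k-1};\zeta_{ij})}\big)$
\STATE Define $y_i(\zeta)=e^{s_i(\tilde w_{k-1};\zeta)-\tilde\nu_i}$
\STATE $\tilde w_k=\textsc{Implicit}\big(\tilde w_{k-1},\ \tilde\nu,\ (y_i),\ \frac{D}{\sigma\sqrt{2nN_k}},\ \frac1{128M},\ nN_k\big)$
\ENDFOR
\STATE {\bf return} $\hat w=\tilde w_S$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}\label{sec:conv}

\begin{assumption}\label{ass}
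The set $\W$ is compact and convex, with diameter at most $D$. The scores are jointly measurable, and for all $i$, $\zeta$ and $w\in\W$:
(i) $s_i(\cdot;\zeta)$ is convex and differentiable;
(ii) $s_i(w;\zeta)\in[c_0,c_1]$, where $\Delta:=c_1-c_0\ge1$;
(iii) $\E\|\rho_i(w;\zeta)\nabla s_i(w;\zeta)\|^2\le\sigma^2$, $\ \E\rho_i(w;\zeta)^2\le\kappa$ and $\rho_i(w;\zeta)\le M$, where $1<\kappa\le M\le e^\Delta$.
\end{assumption}

This assumption is in force throughout. Theorem~3.6 of \citet{wei} assumes (i), bounded scores, and $\E\|\nabla s_i\|^2\le G^2$. Imposed on $\W$, these imply (iii) with $\kappa=M=e^\Delta$ and $\sigma=e^\Delta G$, so (iii) only gives names to constants that may be much smaller. If the domain is unbounded but $\|w_1-w_*\|\le R$ is known for a minimizer $w_*$, we intersect it with a ball and take $D=2R$.

Fix a minimizer $w_*$ of the convex function $F$ and let $\gap(w)=F(w)-F(w_*)$. Write $\rho_i(w)$ for the function $\rho_i(w;\cdot)$ and $\|f\|_i^2=\E_{\zeta\sim P_i}f(\zeta)^2$. With $\rho_i^*=\rho_i(w_*)$ and $g_i^*=\nabla s_i(w_*;\cdot)$, define
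\[
\delta_i(w)=\mu_i(w)-\mu_i(w_*),\qquad a_i=\E[\rho_i^*g_i^*],\qquad B_i(w)=\delta_i(w)-\ip{a_i}{w-w_*}.
\]
Thus $\gap(w)=\frac1n\sum_i\delta_i(w)$ and $|\delta_i(w)|\le\Delta$.

The analysis has three steps. We first show that Algorithm~\ref{alg:inner} minimizes the objective in which anchor $i$ is reweighted by $r_i=\E y_i$. We then bound the noise in the dual update by the objective gap. Last, we bound the effect of the reweighting. The proofs are in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:regret}
Let the functions $y_i$ be positive and bounded. Put $r_i=\E y_i$ and $\nu_i^\circ=\mu_i(w_*)-\log r_i$. For any $\eta,\alpha>0$, Algorithm~\ref{alg:inner} satisfies
\[
\frac1{nT}\sum_{t,i}r_i\,\E\delta_i(w_t)\le\frac{D^2}{2\eta T}+\frac{\eta\sigma^2}{2n}\sum_ir_i^2+\frac{\|\nu_1-\nu^\circ\|^2}{2\alpha T}+\frac{\alpha}{2nT}\sum_{t,i}\E\|r_i\rho_i(w_t)-y_i\|_i^2 .
\]
\end{lemma}

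The right side involves the exact weights $\rho_i(w_t)$, although the algorithm never computes them. The reason is that the solution of \eqref{eq:q} maximizes a lower bound on the progress of the step, so it does at least as well as the exact weight. In particular, we never need $\nu_{i,t}$ to be close to $\mu_i(w_t)$. Taking $y_i\equiv1$ already gives a single-loop method without the factor $e^{2\Delta}$.

\begin{corollary}\label{cor:single}
With $y_i\equiv1$, $\nu_{i,1}=\frac{c_0+c_1}2$, $\eta=\frac{D}{\sigma\sqrt T}$ and $\alpha=\frac\Delta2\sqrt{\frac{n}{(\kappa-1)T}}$, Algorithm~\ref{alg:inner} satisfies
\[
\E\gap(\bar w_T)\le\frac{\sigma D+\frac12\Delta\sqrt{n(\kappa-1)}}{\sqrt T}.
\]
\end{corollary}

To remove $n$ from the leading term, we use curvature that every entropic risk has.

\begin{lemma}\label{lem:curv}
Let $\kappa_i=\E(\rho_i^*)^2$ and $u_i=\E[(\rho_i^*)^2g_i^*]/\kappa_i$. Then $\|u_i\|^2\le\sigma^2/\kappa_i$, and for all $w\in\W$:
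\begin{enumerate}
\item[(a)] $\frac1n\sum_iB_i(w)\le\gap(w)$;
\item[(b)] $\|\rho_i(w)-\rho_i^*\|_i^2\le2MB_i(w)$, and in particular $B_i(w)\ge0$;
\item[(c)] for every real $\xi$ with $|\xi|\le\kappa_i/(8M)$,
\[
\xi\,\delta_i(w)\le\xi\ip{u_i}{w-w_*}+\frac14B_i(w)+\frac{8M}{\kappa_i}\xi^2 .
\]
\end{enumerate}
\end{lemma}

By (a) and (b), all nearly optimal points have nearly the same weight functions on average over $i$, even when the points are far apart. This is why $y_i$ is a good control variate without strong convexity.

The reweighting is the more delicate part. With $N$ reference samples per anchor, $r_i-1$ has size about $\sqrt{\kappa_i/N}$. It multiplies a function whose gradient $a_i$ can have norm of order $\sigma$. A direct estimate therefore gives $\sigma D\sqrt{\kappa/(nN)}$, which is too large by a factor $\sqrt\kappa$. Part (c) replaces $a_i$ by the vector $u_i$, whose norm bound is smaller by exactly $\sqrt{\kappa_i}$, and pays only a second-order term.

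\begin{lemma}\label{lem:reweight}
Fix $\tilde w\in\W$ and an integer $N\ge32\kappa\Delta$. Let $\zeta_{ij}\sim P_i$ be independent, and let $r_i=\big(\frac1N\sum_{j=1}^N\rho_i(\tilde w;\zeta_{ij})\big)^{-1}$. There is a random variable $\Xi$ such that, simultaneously for all $w\in\W$,
\[
\frac1n\sum_i(1-r_i)\delta_i(w)\le\frac14\gap(w)+\Xi,
\qquad\text{and}\qquad
\E\,\Xi\le\frac{\sigma D}{\sqrt{nN}}+\frac{\gap(\tilde w)}{16}+\frac{52M\Delta^2}{N}.
\]
\end{lemma}

Uniformity in $w$ matters because the iterates depend on the reference samples. Combining the three lemmas gives the main result.

\begin{theorem}\label{thm:main}
For every $T\ge1$, PACE draws at most $T$ samples, and its output satisfies
\[
\E\big[F(\hat w)-F(w_*)\big]\le\frac{20\,\sigma D}{\sqrt T}+\frac{2800\,nM\Delta^2}{T}.
\]
\end{theorem}

{\bf Remark:} The sample complexity is $O(A^2/\epsilon^2+nM\Delta^2/\epsilon)$. Once $\epsilon\le A^2/(nM\Delta^2)$, the unknown normalizers cost only an absolute constant factor. PACE stores $O(n+d)$ numbers and computes at most one gradient per sample. Unlike SCENT, it runs in $O(\log T)$ stages and evaluates the score of each inner sample at a second point.

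\section{Analysis of the Convergence Bound}\label{sec:opt}

We now ask when the bounds of Section~\ref{sec:conv} can be improved. They can when the dimension is small, and when the number of anchors is very large. After treating these two cases, we show that for $2\le n\le d$ there are essentially no others. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{A Faster Rate in Fixed Dimension}\label{sec:fast}

The random part of \eqref{eq:minmin} is exp-concave, and the rest is a known linear function that need not be sampled. To use this, fix a level $L\ge1$, let $\gamma=1/(4L\Delta)$, and define
\[
\phi(z)=\begin{cases}e^z,&z\le\log L,\\[2pt] L\big(1+(z-\log L)+\frac{(z-\log L)^2}{2\Delta}\big),&z>\log L.\end{cases}
\]
For $x=(w,\nu)$ in $\mathcal X=\W\times[c_0,c_1]^n$, let $\lambda(x)=\frac1n\sum_i\nu_i$. Let $\pi$ be the uniform distribution on $\mathcal X$, taken within its affine hull. At iteration $t$, let $x_t=(w_t,\nu_t)$ be the mean of the distribution
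\begin{equation}\label{eq:ew}
p_t(dx)\propto\exp\Big(-\gamma\Big[t\lambda(x)+\sum_{\tau<t}\ell_\tau(x)\Big]\Big)\pi(dx).
\end{equation}
Then draw $i_t$ uniformly and $\zeta_t\sim P_{i_t}$, and set
\[
\ell_t(x)=\phi\big(s_{i_t}(w_t;\zeta_t)+\ip{\nabla s_{i_t}(w_t;\zeta_t)}{w-w_t}-\nu_{i_t}\big).
\]

\begin{theorem}\label{thm:fast}
Let $\beta_L=0$ if $L\ge M$, and $\beta_L=\kappa\Delta/(2L)$ otherwise. The average $\bar w_T=\frac1T\sum_{t\le T}w_t$ of these iterates satisfies
\[
\E\gap(\bar w_T)\le\frac{8L\Delta(n+d)\log(T+1)}{T}+\beta_L .
\]
In particular, $L=M$ gives the rate $8M\Delta(n+d)\log(T+1)/T$.
\end{theorem}

{\bf Remark:} The proof does not use $\sigma$. With $M=e^\Delta$, it needs only bounded convex scores on a compact domain. Each iteration makes one value and gradient query, but also requires the mean of a log-concave distribution. The theorem is therefore a statement about oracle complexity, and we do not propose the method for large problems.

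\subsection{A Bound Independent of the Number of Anchors}\label{sec:nfree}

When $n$ is very large, it is cheaper to estimate each normalizer afresh. Given $w$, draw $i$ uniformly. Let $U_0,U_1,U_1',U_2,U_2',\dots$ be independent averages of $b=\lceil64\kappa\Delta\rceil$ fresh values of $e^{s_i(w;\cdot)}$, generated only when needed. Independently, draw $\zeta\sim P_i$ and an integer $J\ge0$ with $\Pr(J=k)=2^{-k-1}$. Set
\begin{equation}\label{eq:debias}
\hat g=H\,e^{s_i(w;\zeta)}\nabla s_i(w;\zeta),\qquad H=\frac{2^{J+1}}{U_0}\prod_{j=1}^J\Big(1-\frac{U_j'}{U_j}\Big).
\end{equation}

\begin{proposition}\label{prop:nfree}
The mean of $\hat g$ is a subgradient of $F$ at $w$, and $\E\|\hat g\|^2\le8\sigma^2$. Computing $\hat g$ takes $3b+1$ samples in expectation. Hence, for $\epsilon\le A$, projected SGD with \eqref{eq:debias} reaches expected error $\epsilon$ with $O(\kappa\Delta A^2/\epsilon^2)$ samples in expectation.
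\end{proposition}

\subsection{Comparison with a Lower Bound}

Consider algorithms that know $\W$, the score functions and all parameters, but not the distributions $P_i$. They may choose adaptively which anchor to sample, and may evaluate a drawn sample at any number of points. Let $\mathcal N(\epsilon)$ be the infimum of those $T$ for which some such algorithm, on every instance satisfying Assumption~\ref{ass}, draws at most $T$ samples in expectation and returns $\hat w\in\W$ with $\E\gap(\hat w)\le\epsilon$. Below, $c$ and $C$ are positive absolute constants, and $m_\epsilon$ and $\Gamma$ are as in \eqref{eq:Gamma}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $d\ge1$, $4\le\kappa\le M\le e^\Delta$ and $\epsilon\le2^{-13}\min\{1,A\}$. Then
\[
\mathcal N(\epsilon)\ge c\left(\min\Big\{\frac{A^2}{\epsilon^2},\,d\,m_\epsilon\Big\}+\min\Big\{\frac{\kappa A^2}{\epsilon^2},\,\min\{n,d\}\,m_\epsilon\Big\}\right).
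\]
This holds even for affine scores with $\|\nabla s_i\|\le\sigma$.
\end{theorem}

The two terms come from two families of instances. In the first, rare outcomes with large weight carry the gradient. In the second, rare outcomes have zero gradient and act only through the normalizers, which set the balance between anchors that pull in opposite directions.

\begin{corollary}\label{cor:minimax}
Under the conditions of Theorem~\ref{thm:lower}, if $n\le d$ then
\[
c\,\Gamma\le\mathcal N(\epsilon)\le C\Delta^2\,\Gamma\log(\Delta\Gamma).
\]
If also $d\,m_\epsilon\ge A^2/\epsilon^2$, then with $Q=\min\{\kappa A^2/\epsilon^2,\ n\kappa/\epsilon^2,\ nM/\epsilon\}$,
\[
c\Big(\frac{A^2}{\epsilon^2}+Q\Big)\le\mathcal N(\epsilon)\le C\Big(\frac{A^2}{\epsilon^2}+\Delta^2Q\Big).
\]
\end{corollary}

{\bf Remark:} In high dimension, the first term of Theorem~\ref{thm:main} is optimal up to an absolute constant. The second is optimal up to $\Delta^2$ whenever $Q=nM/\epsilon$. The corollary also shows that $M$ cannot be replaced by $\kappa$ in that theorem. If only the second moment of the weights is controlled, then $\kappa\min\{n,A^2\}/\epsilon^2$ samples are necessary, up to a constant.

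\section{Conclusion and Discussion}

For convex CERM with bounded scores, the cost of the unknown normalizers can be confined to a term of order $1/T$. In fixed dimension the whole error is $O(\log T/T)$. For $2\le n\le d$, our upper and lower bounds agree in all parameters up to $\Delta^2$ and a logarithm.

We do not know whether the factor $\Delta^2$ is needed, and it is logarithmic in $M$ only when $\log M$ is comparable to $\Delta$. When $d<n$, our bounds can differ by a further factor of order $n/d$. The methods take the problem parameters as input. We have not optimized the numerical constants or tested the methods experimentally.

\begin{thebibliography}{99}\small
\bibitem[Asi and Duchi(2019)]{asi} H.~Asi and J.~C. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. \emph{SIAM Journal on Optimization}, 29(3), 2019.
\bibitem[Ben-Tal and Teboulle(1986)]{bental} A.~Ben-Tal and M.~Teboulle. Expected utility, penalty functions, and duality in stochastic nonlinear programming. \emph{Management Science}, 32(11), 1986.
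\bibitem[Chen and Orabona(2023)]{chen} K.~Chen and F.~Orabona. Generalized implicit follow-the-regularized-leader. In \emph{ICML}, 2023.
\bibitem[Fagan and Iyengar(2018)]{fagan} F.~Fagan and G.~Iyengar. Unbiased scalable softmax optimization. arXiv:1803.08577, 2018.
\bibitem[Frostig et~al.(2015)]{frostig} R.~Frostig, R.~Ge, S.~M. Kakade, and A.~Sidford. Competing with the empirical risk minimizer in a single pass. In \emph{COLT}, 2015.
\bibitem[Gladin et~al.(2025)]{gladin} E.~Gladin, A.~Kroshnin, J.-J. Zhu, and P.~Dvurechensky. Improved stochastic optimization of LogSumExp. arXiv:2509.24894, 2025.
\bibitem[Hazan et~al.(2007)]{hazan} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem[Hu et~al.(2020)]{hu20} Y.~Hu, S.~Zhang, X.~Chen, and N.~He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. In \emph{NeurIPS}, 2020.
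\bibitem[Hu et~al.(2021)]{hu21} Y.~Hu, X.~Chen, and N.~He. On the bias-variance-cost tradeoff of stochastic optimization. In \emph{NeurIPS}, 2021.
\bibitem[Iashchinskaia and Gladin(2026)]{cox} E.~Iashchinskaia and E.~Gladin. Scalable Cox regression via grouped risk sets and sharper LogSumExp rates. arXiv:2609.40120, 2026.
\bibitem[Jiang et~al.(2022)]{jiang} W.~Jiang, G.~Li, Y.~Wang, L.~Zhang, and T.~Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. In \emph{NeurIPS}, 2022.
\bibitem[Johnson and Zhang(2013)]{svrg} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NeurIPS}, 2013.
\bibitem[Moka et~al.(2019)]{moka} S.~B. Moka, D.~P. Kroese, and S.~Juneja. Unbiased estimation of the reciprocal mean for non-negative random variables. In \emph{Winter Simulation Conference}, 2019.
\bibitem[Tsybakov(2009)]{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
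\bibitem[Tyurin et~al.(2026)]{tyurin} A.~Tyurin, Q.~Pham, V.~Khrulkov, and I.~Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.
\bibitem[Wang and Yang(2022)]{sox} B.~Wang and T.~Yang. Finite-sum coupled compositional stochastic optimization: Theory and applications. In \emph{ICML}, 2022.
\bibitem[Wang et~al.(2021)]{sinkhorn} J.~Wang, R.~Gao, and Y.~Xie. Sinkhorn distributionally robust optimization. arXiv:2109.11926, 2021.
\bibitem[Wei et~al.(2026)]{wei} X.~Wei, L.~Zhou, B.~Wang, C.-J. Lin, and T.~Yang. A geometry-aware efficient algorithm for compositional entropic risk minimization. In \emph{ICML}, 2026. arXiv:2602.02877.
\bibitem[Yang et~al.(2017)]{yang} T.~Yang, Z.~Li, and L.~Zhang. A simple analysis for exp-concave empirical minimization with arbitrary convex regularizer. arXiv:1709.02909, 2017.
\end{thebibliography}

\appendix

\section{Proofs of Results in Section~\ref{sec:conv}}\label{app:main}

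We repeatedly use the Fenchel--Young inequality
\begin{equation}\label{eq:fy}
qz\le q\log q-q+e^z\qquad(q\ge0,\ z\in\R).
\end{equation}

\subsection{The Implicit Update}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $\Lambda_t=\frac1{2\eta}\|w_t-w_*\|^2+\frac1{2\alpha}\|\nu_t-\nu^\circ\|^2$. Consider iteration $t$ with sample $(i,\zeta)$, and write $s^*=s_i(w_*;\zeta)$. The projection is nonexpansive, and $\ip g{w_t-w_*}\ge s-s^*$ by convexity. Since $q>0$,
\[
\Lambda_t-\Lambda_{t+1}\ge q(s-s^*)-(q-y)(\nu_{i,t}-\nu_i^\circ)-\frac\eta2q^2\|g\|^2-\frac\alpha2(q-y)^2 .
\]
The first two terms on the right equal $q(s-\nu_{i,t})-q(s^*-\nu_i^\circ)+y(\nu_{i,t}-\nu_i^\circ)$. Applying \eqref{eq:fy} with $z=s^*-\nu_i^\circ$ gives
\begin{equation}\label{eq:step}
\Lambda_t-\Lambda_{t+1}\ge\Psi(q)-e^{s^*-\nu_i^\circ}+y(\nu_{i,t}-\nu_i^\circ),
\end{equation}
where
\[
\Psi(p)=p\,(s-\nu_{i,t}+1-\log p)-\frac\eta2p^2\|g\|^2-\frac\alpha2(p-y)^2 .
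\]
The function $\Psi$ is concave on $(0,\infty)$, and \eqref{eq:q} says that $\Psi'(q)=0$. So \eqref{eq:step} remains true with $\Psi(q)$ replaced by $\Psi(p)$ for $p=r_i\rho_i(w_t;\zeta)$. For this choice, $s-\log p=\mu_i(w_t)-\log r_i$ does not depend on $\zeta$.

Now take the expectation over $\zeta$, given the past and $i$. We have $\E p=\E y=\E e^{s^*-\nu_i^\circ}=r_i$. The terms without $\eta$ or $\alpha$ therefore contribute
\[
r_i\big(\mu_i(w_t)-\log r_i-\nu_{i,t}+1\big)-r_i+r_i(\nu_{i,t}-\nu_i^\circ)=r_i\delta_i(w_t).
\]
Hence
\[
\E_\zeta[\Lambda_t-\Lambda_{t+1}]\ge r_i\delta_i(w_t)-\frac\eta2r_i^2\sigma^2-\frac\alpha2\|r_i\rho_i(w_t)-y_i\|_i^2 .
\]
The right side is bounded, so $\E\Lambda_t<\infty$ by induction. Average over $i$, take full expectations, sum over $t$, and use $\Lambda_{T+1}\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Here $r_i=1$, $|\nu_{i,1}-\nu_i^\circ|\le\Delta/2$ and $\|\rho_i(w)-1\|_i^2\le\kappa-1$. By Lemma~\ref{lem:regret} and convexity of $F$,
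\[
\E\gap(\bar w_T)\le\frac{D^2}{2\eta T}+\frac{\eta\sigma^2}2+\frac{n\Delta^2}{8\alpha T}+\frac{\alpha(\kappa-1)}2 .
\]
Substituting the step sizes gives the claim.
\end{proof}

\subsection{Curvature and Reweighting}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
By Cauchy--Schwarz, $\|\E[\rho_i^*\cdot\rho_i^*g_i^*]\|\le\sqrt{\kappa_i}\,\sigma$, which gives the bound on $u_i$. Note also that $1\le\kappa_i\le M$.

(a) The function $t\mapsto e^{s_i(w_*+t(w-w_*);\zeta)}$ is convex on $[0,1]$. Its difference quotients at $0$ are at most $e^{c_1}$ and decrease to its derivative as $t\downarrow0$. By monotone convergence, the one-sided derivative of $\mu_i$ at $w_*$ in the direction $w-w_*$ is $\ip{a_i}{w-w_*}$. Optimality of $w_*$ gives $\sum_i\ip{a_i}{w-w_*}\ge0$, which is (a).

(b) The function $x\log x$ is $1/M$-strongly convex on $(0,M]$, so $(x-x')^2\le2M\,(x\log(x/x')-x+x')$ on that interval. Both weight functions have mean one. Thus
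\[
\frac{\|\rho_i(w)-\rho_i^*\|_i^2}{2M}\le\E\Big[\rho_i^*\log\frac{\rho_i^*}{\rho_i(w)}\Big]=\delta_i(w)-\E\big[\rho_i^*\big(s_i(w;\zeta)-s_i(w_*;\zeta)\big)\big]\le B_i(w),
\]
where the last step is convexity of the scores.

(c) Write $\E_*f=\E[\rho_i^*f]$, which is an expectation under a probability measure. Let
\[
z=\ip{g_i^*}{w-w_*}-\delta_i(w),\qquad h=8\xi\,(1-\rho_i^*/\kappa_i).
\]
Then $\E_*z=-B_i(w)$. Convexity of the scores gives $e^z\le\rho_i(w)/\rho_i^*$, so $\E_*e^z\le1$. Moreover,
\[
|h|\le\frac{8|\xi|M}{\kappa_i}\le1,\qquad\E_*h=0,\qquad\E_*h^2\le\frac{64\xi^2\,\E(\rho_i^*)^3}{\kappa_i^2}\le\frac{64M\xi^2}{\kappa_i}.
\]
Apply \eqref{eq:fy} with $q=1+h$, and use $(1+h)\log(1+h)\le h+h^2$. This gives $(1+h)z\le h^2-1+e^z$. Taking $\E_*$,
\[
\E_*[hz]\le B_i(w)+\frac{64M\xi^2}{\kappa_i}.
\]
Since $\E_*h=0$, the left side equals $8\xi\ip{a_i-u_i}{w-w_*}$. Finally,
\[
\xi\delta_i(w)=\xi\ip{u_i}{w-w_*}+\xi\ip{a_i-u_i}{w-w_*}+\xi B_i(w),
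\]
and $\xi B_i(w)\le B_i(w)/8$ because $|\xi|\le1/8$. This proves (c).
\end{proof}

We also need an estimate for the reciprocal of an empirical normalizer. The lower-tail bound in its proof is standard and is also used by \citet{wei}.

\begin{lemma}\label{lem:batch}
Let $X$ be the average of $N\ge32\kappa\Delta$ independent copies of $\rho_i(w;\zeta)$. Then $\E(X-1)^2\le\kappa/N$ and $\E(X^{-1}-1)^2\le10\kappa/N$. If $N\ge64\kappa\Delta$, then also $\E X^{-2}\le2$.
\end{lemma}

\begin{proof}
The first claim is immediate. For $u\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ on $x\ge0$ gives $\E e^{-u\rho_i}\le e^{-u+u^2\kappa/2}$. Chernoff's bound with $u=1/(2\kappa)$ yields $\Pr(X\le\frac12)\le e^{-N/(8\kappa)}$. We always have $X\ge e^{-\Delta}$, and $(X^{-1}-1)^2\le4(X-1)^2$ when $X>\frac12$. Hence
\[
\E(X^{-1}-1)^2\le\frac{4\kappa}N+e^{2\Delta-N/(8\kappa)}\le\frac{4\kappa}N+e^{-N/(16\kappa)}\le\Big(4+\frac{16}e\Big)\frac\kappa N\le\frac{10\kappa}N .
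\]
The last claim follows from the triangle inequality in $L^2$, since $(1+\sqrt{10/64})^2<2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reweight}]
Let $X_i=1/r_i$. We compare $1-r_i$ with the error that the same samples would make at $w_*$, after truncating and centering that error:
\[
\xi_i^0=\frac1N\sum_j\rho_i^*(\zeta_{ij})-1,\qquad\xi_i'=\xi_i^0\,\mathbf 1\Big\{|\xi_i^0|\le\frac{\kappa_i}{16M}\Big\},\qquad\xi_i=\xi_i'-\E\xi_i' .
\]
The $\xi_i$ are independent and centered. They satisfy $|\xi_i|\le\kappa_i/(8M)$ and $\E\xi_i^2\le\E(\xi_i^0)^2\le\kappa_i/N$. Since $\E\xi_i^0=0$,
\[
|\E\xi_i'|\le\E|\xi_i^0-\xi_i'|\le\frac{16M}{\kappa_i}\,\E(\xi_i^0)^2\le\frac{16M}N ,
\]
so $\E|\xi_i^0-\xi_i|\le32M/N$. The remainder $e_i=1-r_i-\xi_i$ can be written as
\[
e_i=(X_i-1)(X_i^{-1}-1)+(X_i-1-\xi_i^0)+(\xi_i^0-\xi_i).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:batch}, the first term has mean absolute value at most $4\kappa/N$. The second is an average of $N$ independent copies of the centered variable $\rho_i(\tilde w;\zeta)-\rho_i^*(\zeta)$. By Lemma~\ref{lem:curv}(b), its second moment is at most $2MB_i(\tilde w)/N$. Therefore
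\begin{equation}\label{eq:rem}
\Delta\,\E|e_i|\le\frac{36M\Delta}N+\Delta\sqrt{\frac{2MB_i(\tilde w)}N}\le\frac{B_i(\tilde w)}{16}+\frac{44M\Delta^2}N ,
\end{equation}
using the AM--GM inequality and $\Delta\ge1$.

Now write $(1-r_i)\delta_i(w)=\xi_i\delta_i(w)+e_i\delta_i(w)$. Bound the first term by Lemma~\ref{lem:curv}(c) and the second by $\Delta|e_i|$. Averaging over $i$ and using Lemma~\ref{lem:curv}(a) proves the first claim, for all $w$ at once, with
\[
\Xi=D\,\Big\|\frac1n\sum_i\xi_iu_i\Big\|+\frac1n\sum_i\Big(\frac{8M}{\kappa_i}\xi_i^2+\Delta|e_i|\Big).
\]
The vectors $u_i$ are deterministic, so independence gives
\[
\E\Big\|\frac1n\sum_i\xi_iu_i\Big\|^2\le\frac1{n^2}\sum_i\frac{\kappa_i}N\cdot\frac{\sigma^2}{\kappa_i}=\frac{\sigma^2}{nN}.
\]
Also $\E[8M\xi_i^2/\kappa_i]\le8M/N$. Together with \eqref{eq:rem} and Lemma~\ref{lem:curv}(a), these give the bound on $\E\,\Xi$.
\end{proof}

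\subsection{Convergence of PACE}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a stage $k\ge1$ and condition on the earlier stages. Write $\tilde w=\tilde w_{k-1}$ and $N=N_k\ge64\kappa\Delta$. Then $y_i=r_i\rho_i(\tilde w)$, where $r_i=e^{\mu_i(\tilde w)-\tilde\nu_i}$ is the variable of Lemma~\ref{lem:reweight}. We apply Lemma~\ref{lem:regret} conditionally on the reference samples, with $nN$ iterations, and then average over those samples. Let $\bar\gap=\frac1{nN}\sum_t\E\gap(w_t)$.

By Lemma~\ref{lem:batch}, $\E r_i^2\le2$. With $\eta=D/(\sigma\sqrt{2nN})$, the first two terms in Lemma~\ref{lem:regret} contribute at most $\sqrt2A/\sqrt{nN}$.

Since $\tilde\nu_i-\nu_i^\circ=\delta_i(\tilde w)$ and $\alpha=1/(128M)$, the third term is at most $64M\Delta^2/N$.

For the fourth term, we claim that
\[
r_i^2\|\rho_i(w_t)-\rho_i(\tilde w)\|_i^2\le16M\big(B_i(w_t)+B_i(\tilde w)\big)+8M(r_i-1)^2 .
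\]
If $r_i\le2$, this follows by inserting $\rho_i^*$ and using Lemma~\ref{lem:curv}(b) twice. If $r_i>2$, then $r_i^2\le4(r_i-1)^2$, and the squared norm is at most $2\kappa\le2M$ because both functions are nonnegative. By the claim and Lemmas~\ref{lem:curv}(a) and~\ref{lem:batch}, the fourth term contributes at most $\frac1{16}(\bar\gap+\gap(\tilde w))+M/N$.

We have $\gap(w_t)=\frac1n\sum_ir_i\delta_i(w_t)+\frac1n\sum_i(1-r_i)\delta_i(w_t)$. Adding the bound of Lemma~\ref{lem:reweight} to the estimates above gives
\[
\bar\gap\le\frac5{16}\bar\gap+\frac18\gap(\tilde w)+\frac{(1+\sqrt2)A}{\sqrt{nN}}+\frac{117M\Delta^2}N .
\]
By convexity, the conditional expectation of $\gap(\tilde w_k)$ is at most $\bar\gap$. Rearranging and removing the conditioning,
\[
\E\gap(\tilde w_k)\le\frac14\E\gap(\tilde w_{k-1})+\frac{4A}{\sqrt{nN_k}}+\frac{171M\Delta^2}{N_k}.
\]
It follows by induction that
\[
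\E\gap(\tilde w_k)\le\frac{7A}{\sqrt{nN_k}}+\frac{342M\Delta^2}{N_k}\qquad(k\ge0).
\]
Indeed, the case $k=0$ holds because $\gap\le\Delta$ and $N_0\le33M\Delta$. The inductive step uses $N_k=2N_{k-1}$, $\frac{7\sqrt2}4+4\le7$ and $\frac{342}2+171=342$.

If $S=0$, no sample is drawn. Otherwise the number of samples is $2n\sum_{k=1}^SN_k\le4nN_S\le T$. In both cases $nN_S>T/8$, and the theorem follows from $7\sqrt8\le20$ and $8\cdot342\le2800$.
\end{proof}

\section{Proofs of the Upper Bounds in Section~\ref{sec:opt}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
The function $\phi$ is convex, increasing and continuously differentiable, and $\phi(z)\le e^z$ because $\Delta\ge1$. For $z<\log L$ we have $\phi''/(\phi')^2=e^{-z}\ge1/L$. For $\log L<z\le\Delta$ we have $\phi'\le2L$ and $\phi''=L/\Delta$. In both cases $\phi''\ge\gamma(\phi')^2$, so $e^{-\gamma\phi}$ is concave on $(-\infty,\Delta]$. The argument of $\phi$ in $\ell_t(x)$ is affine in $x$, and on $\mathcal X$ it is at most $s_{i_t}(w;\zeta_t)-\nu_{i_t}\le\Delta$. Hence $e^{-\gamma\ell_t}$ is concave on $\mathcal X$.

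Let $Z_t=\int\exp(-\gamma\sum_{\tau\le t}(\ell_\tau+\lambda))\,d\pi$, so that $Z_0=1$. By \eqref{eq:ew} and two applications of Jensen's inequality,
\begin{equation}\label{eq:Z}
\frac{Z_t}{Z_{t-1}}=\frac{\int e^{-\gamma\ell_t}\,dp_t}{\int e^{\gamma\lambda}\,dp_t}\le e^{-\gamma(\ell_t(x_t)+\lambda(x_t))}.
\end{equation}
Next we bound $Z_T$ from below. Let $x_*=(w_*,\mu_1(w_*),\dots,\mu_n(w_*))\in\mathcal X$ and $\theta=1/(T+1)$. The set $(1-\theta)x_*+\theta\mathcal X$ has $\pi$-measure at least $\theta^{n+d}$. On this set, $\lambda\le\lambda(x_*)+\theta\Delta$, and $e^{-\gamma\ell_t}\ge(1-\theta)e^{-\gamma\ell_t(x_*)}$ by concavity and positivity. Since $(1-\theta)^T\ge1/e$,
\[
-\log Z_T\le\gamma\sum_t\big(\ell_t(x_*)+\lambda(x_*)\big)+(n+d)\log(T+1)+1+\gamma\Delta .
\]
We have $1+\gamma\Delta\le\frac54\le(n+d)\log(T+1)$. Combining with \eqref{eq:Z},
\begin{equation}\label{eq:ewregret}
\sum_{t=1}^T\big(\ell_t(x_t)+\lambda(x_t)-\ell_t(x_*)-\lambda(x_*)\big)\le8L\Delta(n+d)\log(T+1).
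\end{equation}

It remains to relate the left side to $F$. First, $\ell_t(x_*)\le\rho_{i_t}(w_*;\zeta_t)$, so $\E\ell_t(x_*)+\lambda(x_*)\le1+F(w_*)$.

Second, fix $(w,\nu)\in\mathcal X$ and $i$. Let $\rho=\rho_i(w;\zeta)$ and $q=\min\{\rho,L\}$. The tangent line of $\phi$ at $\log q$, together with $q\le\rho$, gives
\[
\phi(s_i(w;\zeta)-\nu_i)\ge q\big(s_i(w;\zeta)-\nu_i+1-\log q\big)\ge q\big(\mu_i(w)-\nu_i+1\big).
\]
Here $\mu_i(w)-\nu_i+1\le2\Delta$ and $\E q=1-\E(\rho-L)_+$. The quantity $\E(\rho-L)_+$ is zero if $L\ge M$, and is always at most $\E\rho^2/(4L)$. Hence
\[
\E\,\phi(s_i(w;\zeta)-\nu_i)+\nu_i\ge1+\mu_i(w)-\beta_L .
\]
Since $x_t$ is determined before $(i_t,\zeta_t)$ is drawn, $\E[\ell_t(x_t)+\lambda(x_t)]\ge1+\E F(w_t)-\beta_L$. Take expectations in \eqref{eq:ewregret}, divide by $T$, and use convexity of $F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nfree}]
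Condition on $i$, and let $m=e^{\mu_i(w)}$ and $r=m/U_1$. By Lemma~\ref{lem:batch}, $\E r^2\le2$ and
\[
\E\Big(1-\frac{U_1'}{U_1}\Big)^2=\E(1-r)^2+\E r^2\cdot\mathrm{Var}(U_1'/m)\le\frac{12\kappa}b\le\frac14 .
\]
In particular, $\beta=\E r$ satisfies $|1-\beta|\le\frac12$. By independence,
\[
\E(mH)^2\le\sum_{k\ge0}2^{k+1}\cdot2\cdot4^{-k}=8,\qquad\E[mH]=\beta\sum_{k\ge0}(1-\beta)^k=1 .
\]
Now $\hat g=(mH)\,\rho_i(w;\zeta)\nabla s_i(w;\zeta)$, and $H$ is independent of $\zeta$. So $\hat g$ has second moment at most $8\sigma^2$ and mean $\E[\rho_i\nabla s_i]$. This mean is a subgradient of $\mu_i$, since for $w'\in\W$, Jensen's inequality and convexity of the scores give
\[
\mu_i(w')-\mu_i(w)=\log\E\big[\rho_i(w;\zeta)e^{s_i(w';\zeta)-s_i(w;\zeta)}\big]\ge\ip{\E[\rho_i\nabla s_i]}{w'-w}.
\]
The estimator uses $(2J+1)b+1$ samples, and $\E J=1$. Finally, $T$ steps of projected SGD with step size $\eta$ have averaged error at most $\frac{D^2}{2\eta T}+4\eta\sigma^2$. For the best $\eta$ this equals $\sqrt8A/\sqrt T$, so $T=\lceil8A^2/\epsilon^2\rceil$ steps suffice.
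\end{proof}

\section{A Lower Bound and the Minimax Complexity}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\bar\epsilon=128\epsilon$, so that $\bar\epsilon\le\min\{1,A\}/64$. We build two families of instances, one for each term, and treat them together.

\emph{Parameters.} Set
\[
\begin{array}{llll}
\text{Family I:}&\chi=\min\{\kappa/8,\ A^2/(512\bar\epsilon^2)\},&a^2=A^2/(8\chi),&\bar k=d;\\[3pt]
\text{Family II:}&\chi=\kappa/8,&a^2=A^2/8,&\bar k=\min\{\lfloor n/2\rfloor,d\}.
\end{array}
\]
In both cases $\frac12\le\chi\le\kappa/8\le M/8$ and $a\ge8\bar\epsilon$. Let
\[
h_0=\min\Big\{\frac18,\sqrt{\frac{\bar\epsilon M}{8\chi}}\Big\},\qquad h=\min\{a,h_0\},\qquad k=\min\{\bar k,\lfloor a^2/h^2\rfloor\}\ge1 .
\]
Since $h_0\ge\min\{\frac18,\sqrt{\bar\epsilon}\}\ge8\bar\epsilon$, we have $8\bar\epsilon\le h\le h_0$. Also
\begin{equation}\label{eq:kh}
\tfrac12\min\{a^2,\bar kh_0^2\}\le kh^2\le a^2 .
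\end{equation}
As $(\theta,\delta)$ ranges over $[2\chi/M,\frac14]\times[4h,\frac12]$, the product $\theta\delta$ covers $[8h\chi/M,\frac18]$, and this interval contains $\bar\epsilon/h$. Fix such a pair with $\theta\delta h=\bar\epsilon$. Put $K=\chi/\theta\in[2,M/2]$ and $p=\theta/K\le\frac18$. Then $pK=\theta$ and $pK^2=\chi$.

\emph{Instances.} Let $R=D/(2\sqrt k)$ and $\W=[-R,R]^k\times\{0\}^{d-k}$, which has diameter $D$. Write $x_j=hw_j/R\in[-h,h]$. The instances are indexed by $v\in\{\pm1\}^k$, which affects the probabilities but not the score functions.

In Family I, all anchors are identical. With probability $1-p$ the score is $0$. For each $j\le k$ and each sign, with probability $\frac p{2k}(1\pm v_j\delta)$ the score is $\log K\pm x_j$.

In Family II, each of the $2k$ pairs $(j,\pm)$ is assigned $n_0=\lfloor n/(2k)\rfloor\ge n/(4k)$ anchors. Any remaining anchors have score $0$. An anchor assigned to $(j,\pm)$ has score $\log K$ with probability $p(1\pm v_j\delta)$, and score $\mp x_j$ otherwise.

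\emph{The instances satisfy Assumption~\ref{ass}.} All scores are affine and lie in $[-h,\log K+h]$. This interval has length at most $\log(2K)\le\Delta$, so adding one constant to all scores, which changes neither the weights nor the gaps, moves them into $[c_0,c_1]$.

Call an outcome rare if its score contains $\log K$. For every anchor, rare outcomes have total probability at most $3p/2$. Since $\mu_i\ge-h$, the weight is at most $Ke^{2h}\le M$ on rare outcomes and at most $e^{2h}$ on the others. As $e^{4h}\le2$, we get $\E\rho_i^2\le2+3\chi\le\kappa$.

Every nonzero gradient has squared norm $4kh^2/D^2\le4a^2/D^2\le\sigma^2$. In Family I, only rare outcomes have a nonzero gradient, and they have total probability $p$. Thus $\E\|\rho_i\nabla s_i\|^2\le8\chi a^2/D^2=\sigma^2$. In Family II, rare outcomes have zero gradient, so $\E\|\rho_i\nabla s_i\|^2\le8a^2/D^2=\sigma^2$.

\emph{Wrong signs are costly.} Let $z_j=v_jx_j$. For $|z|\le h\le\delta/4$,
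\begin{equation}\label{eq:sinh}
\sinh z+\delta\cosh z=(\tanh z+\delta)\cosh z\ge\tfrac34\delta .
\end{equation}
In Family I,
\[
e^F=1-p+\frac\theta k\sum_j(\cosh z_j+\delta\sinh z_j)\le2,
\]
so $\partial F/\partial z_j\ge3\theta\delta/(8k)$. In Family II, the linear parts $\mp x_j$ of the anchors assigned to $(j,+)$ and $(j,-)$ cancel. This leaves $F=\frac{n_0}n\sum_jf(z_j)$, where
\[
f(z)=\sum_\pm\log\big(1-p(1\pm\delta)+\theta(1\pm\delta)e^{\pm z}\big).
\]
Let $o_\pm=\theta(1\pm\delta)e^{\pm z}/(1-p(1\pm\delta))$, and note that $0<o_\pm\le1$. By \eqref{eq:sinh},
\[
o_+-o_-\ge\frac{\theta}{1-p}\big((1+\delta)e^z-(1-\delta)e^{-z}\big)\ge\frac32\theta\delta,
\qquad
f'(z)=\frac{o_+-o_-}{(1+o_+)(1+o_-)}\ge\frac38\theta\delta .
\]
So in both families $\partial F/\partial z_j\ge\theta\delta/(16k)$ on the whole cube. The minimum is at $z=(-h,\dots,-h)$, and
\begin{equation}\label{eq:signs}
\gap(w)\ge\frac{\theta\delta}{16k}\sum_j(z_j+h)\ge\frac{\bar\epsilon}{16k}\,\#\{j\le k:\ v_jw_j\ge0\}.
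\end{equation}

\emph{The signs are hard to learn.} Let $v^j$ be $v$ with its $j$th sign flipped. We bound the KL divergence between the laws of one sample under $v$ and $v^j$ by the chi-square divergence. In Family I it is at most $2(p\delta/k)^2/(p/(4k))=8p\delta^2/k$ for each $j$. In Family II it is at most $(2p\delta)^2/(p/4)=16p\delta^2$ if the anchor is assigned to $(j,+)$ or $(j,-)$, and zero otherwise. For every anchor in either family, the sum over $j$ is at most $16p\delta^2$.

Consider an algorithm that draws at most $T$ samples in expectation on every instance, and let $\mathbb P_v$ be the law of its transcript and output. The log-likelihood ratio of the transcript is a sum of bounded terms, one for each sample. Taking conditional expectations term by term gives
\[
\sum_j\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^j})\le16p\delta^2T .
\]
Suppose $T\le k/(32p\delta^2)$. Pinsker's and Jensen's inequalities then give $\frac1k\sum_j\mathrm{TV}(\mathbb P_v,\mathbb P_{v^j})\le\frac12$ for every $v$. Moreover,
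\[
\mathbb P_v(v_j\hat w_j\ge0)+\mathbb P_{v^j}(-v_j\hat w_j\ge0)\ge1-\mathrm{TV}(\mathbb P_v,\mathbb P_{v^j}).
\]
Summing over $j$ and averaging over $v$, the count in \eqref{eq:signs} has expectation at least $k/4$. Hence some $v$ has $\E\gap(\hat w)\ge\bar\epsilon/64=2\epsilon$.

\emph{Conclusion.} Using $p=\theta^2/\chi$, $\theta\delta=\bar\epsilon/h$ and \eqref{eq:kh}, we obtain
\[
\mathcal N(\epsilon)\ge\frac k{32p\delta^2}=\frac{\chi kh^2}{32\bar\epsilon^2}\ge\frac1{64\bar\epsilon^2}\min\Big\{\chi a^2,\ \frac{\bar k\chi}{64},\ \frac{\bar kM\bar\epsilon}8\Big\}.
\]
For Family I, $\chi a^2=A^2/8$ and $\chi\ge\min\{\kappa/8,8A^2\}$, so the right side is at least a constant times $\min\{A^2/\epsilon^2,d\,m_\epsilon\}$. For Family II, $\chi a^2=\kappa A^2/64$ and $\bar k\ge\min\{n,d\}/3$, so it is at least a constant times $\min\{\kappa A^2/\epsilon^2,\min\{n,d\}\,m_\epsilon\}$. The larger of the two bounds is at least half their sum.
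\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bounds are Theorem~\ref{thm:lower} with $n\le d$.

Suppose $d\,m_\epsilon\ge A^2/\epsilon^2$, so that $\Gamma=A^2/\epsilon^2+Q$. According to which of the three terms attains $Q$, use Proposition~\ref{prop:nfree}, Corollary~\ref{cor:single} or Theorem~\ref{thm:main}. Each gives $\mathcal N(\epsilon)\le C(A^2/\epsilon^2+\Delta^2Q)$.

Otherwise $\Gamma\ge d\,m_\epsilon$. Apply Theorem~\ref{thm:fast} with $L=\min\{M,\kappa\Delta/\epsilon\}$, for which $\beta_L\le\epsilon/2$ and $L/\epsilon\le\Delta m_\epsilon$. Since $n+d\le2d$, the error is at most $\epsilon$ as soon as $T/\log(T+1)\ge32\Delta^2d\,m_\epsilon$. This holds for some $T\le C\Delta^2\Gamma\log(\Delta\Gamma)$.
\end{proof}

\end{document}
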